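\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

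\title{A Dimension-Free Post-Selection Theorem\\ with Subexponential Overhead, and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The post-selection technique bounds the diamond distance between two permutation-covariant channels on $n$ systems by their distance on one test state. Its overhead is a polynomial in $n$ whose degree grows with the dimension of the systems. Brand\~ao and Harrow asked whether the dimension can be replaced by the number of measurement outcomes, and which test state should then be used. We show that it can, with a subexponential overhead in place of a polynomial one.

\begin{itemize}
\item Suppose that every system is first measured with the same $N$-outcome measurement. Then the post-selection bound holds, for an arbitrary quantum reference system, with overhead $C(N,\eps)e^{\eps n}$ for every $\eps>0$. In every finite dimension the test state purifies a mixture of at most $C(N,\eps)$ i.i.d.\ states, which depend only on the measurement and on $\eps$. In infinite dimension the bound holds with a supremum over pairs of i.i.d.\ vectors.

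\item Consider any protocol that extracts a key from the outcomes of memoryless measurement devices, which may be uncharacterized and of unbounded dimension. If the key is exponentially secret against collective attacks, then it is exponentially secret against coherent attacks, provided that the rounds are randomly permuted and the key is shortened by hashing at an arbitrarily small cost in rate. The classical post-processing is unrestricted.

\item The operator inequality behind the original technique has no such extension. For a measurement with a constant number of outcomes, there is a symmetric attack whose outcomes and side information can be post-selected from a de Finetti test state only with exponentially small probability.
\end{itemize}

The proof constructs dual certificates for the trace norm whose dependence on each single system has bounded complexity, and applies a mean-field estimate to their logarithms. The constant $C(N,\eps)$ is very large, so the results are asymptotic.
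\end{abstract}

\section{Background}

Independent and identically distributed (i.i.d.) states are much easier to analyze than general ones, and de Finetti theorems use permutation symmetry to reduce the general case to the i.i.d.\ case \cite{CKMR,Ren07}. A particularly convenient reduction is the \emph{post-selection technique} of Christandl, K\"onig and Renner \cite{CKR}. If $\Theta$ is a permutation-covariant difference of two channels on $n$ systems of dimension $d$, it states that
\begin{equation}\label{eq:ckr}
\|\Theta\|_\diamond\le \binom{n+d^2-1}{n}\,\|(\Theta\ot\mathrm{id})(\tau)\|_1 ,
\end{equation}
where the test state $\tau$ purifies a fixed mixture of i.i.d.\ states. In key distribution, $\Theta$ is the difference between the real and the ideal protocol, and the reference system belongs to the eavesdropper. Eq.~\eqref{eq:ckr} then reduces security against general (\emph{coherent}) attacks to security against i.i.d.\ (\emph{collective}) attacks, without looking inside the protocol.

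The difficulty is the dimension. The prefactor in \eqref{eq:ckr} is exponential once $d^2>n$. Optical modes have infinite dimension, and in device-independent cryptography the dimension is chosen by the adversary. The known remedies use features of the physical system, such as energy tests, Gaussian symmetry or squashing maps \cite{RC,Lev,NTZLT}. The same difficulty arises for channels with a quantum jammer \cite{BDNW,CYB}. Nor is it an artifact of one proof: de Finetti theorems in trace norm must depend polynomially on $d$ \cite{CKMR,JWX}.

Honest parties, however, see only a few bits from each system. Brand\~ao and Harrow \cite{BH} showed that restricting to local measurements greatly improves the dimension dependence of de Finetti theorems, and in some cases replaces it by a dependence on the number of outcomes. In their fourth open problem they asked for a post-selection theorem of this kind, and they pointed out that even the right test state is unclear. What makes the question hard is the reference system. The outcomes are few, but the adversary's information about them is quantum and of unbounded size.

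\section{Results}

Our main result is a post-selection theorem in which the input dimension does not appear. We state it in Section~\ref{sec:main}, and complement it in two ways.

\medskip
\noindent\textbf{Coherent and Collective Attacks:} For memoryless devices of any dimension we obtain a black-box reduction from coherent to collective attacks, assuming exponentially small error against the latter (Section~\ref{sec:crypto}).

\medskip
\noindent\textbf{Limits of Post-Selection:} Eq.~\eqref{eq:ckr} is proved by showing that every symmetric attack can be produced from the test state with noticeable probability. We show that this fails in large dimension, even if only the outcomes and the side information have to be reproduced (Section~\ref{sec:nogo}). Our theorem therefore needs a different kind of proof.

\medskip
\noindent\textbf{Notation:} $\cL(A)$ denotes the operators on $A$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms. Identity maps and identity operators on spectator systems are usually omitted. A state $\rho^{A^nE}$ is \emph{exchangeable} if its marginal on $A^n$ is permutation invariant; the reference system $E$ is arbitrary. The \emph{rank} of a channel is its rank as a linear map. A measurement with $N$ outcomes has rank at most $N$, and a channel with output dimension $s$ has rank at most $s^2$. The output spaces $X$ and $O$ below are finite-dimensional, with no restriction on the size of $O$.

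\subsection{A Post-Selection Theorem under Local Measurements}\label{sec:main}

\begin{thm}\label{thm:main}
For every $N\ge1$ and $\eps>0$ there is a constant $C=C(N,\eps)$ with the following property. Let $\cN$ be a channel from $A$ to $X$ of rank at most $N$. For $n\geq 1$ and a linear map $\Delta:\cL(X^{\ot n})\to\cL(O)$, write $\Theta=\Delta\circ\cN^{\ot n}$.
\begin{enumerate}
\item If $A$ is finite-dimensional, there are $T\le C$ states $\beta_1,\dots,\beta_T$ on $A$, depending only on $\cN$ and $\eps$, such that for all $n$, all $\Delta$ and all exchangeable $\rho^{A^nE}$,
\begin{equation}\label{eq:main1}
\|\Theta(\rho)\|_1\le Ce^{\eps n}\,\|\Theta(\tau_n)\|_1 ,
\end{equation}
where $\tau_n$ is a purification of $\frac1T\sum_{t=1}^T\beta_t^{\ot n}$.
\item If $A$ is any separable Hilbert space, then for all $n$, all $\Delta$ and all exchangeable $\rho^{A^nE}$,
\begin{equation}\label{eq:main2}
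\|\Theta(\rho)\|_1\le Ce^{\eps n}\,\sup_{\phi,\phi'}\big\|\Theta\big((\ket{\phi}\!\bra{\phi'})^{\ot n}\big)\big\|_1 ,
\end{equation}
where $\phi,\phi'$ range over unit vectors on $A$ and a finite-dimensional reference system.
\end{enumerate}
\end{thm}

Following \cite{CKR}, call $\Delta$ \emph{covariant} if for each permutation $\pi$ of the $n$ systems there is a channel $\mathcal K_\pi$ with $\mathcal K_\pi\circ\Delta\circ\pi=\Delta$.

\begin{cor}\label{cor:diamond}
If $\Delta$ is a covariant difference of two channels, then \eqref{eq:main1} and \eqref{eq:main2} hold with $\|\Theta\|_\diamond$ on the left-hand side.
\end{cor}

Optimizing over $\eps$ gives an overhead $e^{o(n)}$, at a rate that depends only on $N$. This is weaker than the polynomial in \eqref{eq:ckr}, and our $C(N,\eps)$ is a tower of exponentials of fixed height in $N/\eps$. It is nevertheless enough to preserve every exponential error bound, with the same exponent.

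The purification in \eqref{eq:main1} and the second vector in \eqref{eq:main2} are needed already for the identity channel on a qubit. The map $\Delta(\xi)=\bra{0^n}\xi\ket{1^n}$ has value $1/2$ on the GHZ state, while $\|\Delta(\proj{\phi}^{\ot n})\|_1\le2^{-n}$ for every $\phi$.

\medskip
\noindent\textbf{Proof idea:} By duality, $\|\Theta(\rho)\|_1$ is bounded by the expectations in $\rho$ of two positive operators on $A^n$, which we call a certificate. For i.i.d.\ inputs a nearly optimal certificate can be written down using a matrix geometric mean. As a function of all $n$ systems it is complicated and badly conditioned. As a function of any \emph{one} system, however, it can be made well conditioned, and it is then close to a polynomial of bounded degree in a bounded number of operators on that system. We call such operators tame.

The certificate depends on the i.i.d.\ state, and there are too many of those for a net. A minimax argument shows that boundedly many certificates suffice, and parallel sums merge them into a single tame certificate that is small on all i.i.d.\ states. The logarithm of a tame operator behaves like a mean-field Hamiltonian, whose top eigenvalue is nearly attained by an i.i.d.\ state. Hence the certificate is small on every exchangeable state.

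\medskip
\noindent\textbf{Relation to previous work:} For a measurement and no reference system, bounds like \eqref{eq:main1} follow from the method of types. Arnon-Friedman and Renner \cite{AFR} proved de Finetti reductions for conditional probability distributions that depend only on the alphabet sizes. Their dominating distributions need not be quantum. Jandura and Tan \cite{JT} obtained quantum ones under a symmetry assumption, and observed obstacles to deducing a reduction to collective attacks. The constrained reductions of Lancien and Winter \cite{LW} are operator inequalities, and their general form retains the dimension in the overhead. Boche, Deppe, N\"otzel and Winter \cite{BDNW} proposed approximating the input system by one of bounded dimension; we approximate the certificate instead. We know of no earlier bound that is independent of the dimension and allows both a quantum reference system and an arbitrary $\Delta$.

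Several ingredients are borrowed. The certificate comes from Alberti's variational formula for the fidelity \cite{Alb}. The spectral windows of Lemma~\ref{lem:models} are a version of a trick of Connes \cite{Con}, and Lemma~\ref{lem:list} is the minimax step in Blackwell's approachability theorem \cite{Bla}. Lemma~\ref{lem:meanfield} combines the method of \cite{BH}, measuring a few systems and conditioning on the result, with Lindeberg's replacement method for observables that are Lipschitz in the sense of \cite{DMTL}.

\subsection{Coherent and Collective Attacks with Memoryless Devices}\label{sec:crypto}

We describe one round of an entanglement-based protocol by a measurement whose outcome lists the inputs and outputs of all honest parties. Let $\cM$ be a set of $N$-outcome measurements on separable Hilbert spaces that is closed under finite direct sums. For trusted devices, $\cM$ consists of the direct sums of copies of one measurement. For untrusted devices, it consists of all Bell measurements with a given input distribution and given alphabets, together with their restrictions to subspaces.

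In a \emph{coherent attack} the adversary chooses $\Lambda_1,\dots,\Lambda_n\in\cM$ and any state on $A_1\cdots A_nE$. Then $\Lambda_i$ is applied to $A_i$, and she keeps $E$. Thus the devices have no memory, but the state may be entangled across rounds. In a \emph{collective attack} all the $\Lambda_i$ are equal and the state is $\proj{\phi}^{\ot n}$, where she keeps a purifying system for each round.

A \emph{protocol} is any randomized map from the $n$ outcomes to a public transcript $P$ and, unless the transcript declares an abort, a key $K\in\{0,1\}^\ell$. Let $\omega^{KPE}$ be the subnormalized state on the event of no abort. The protocol is \emph{$\delta$-secret} against an attack if $\frac12\|\omega^{KPE}-2^{-\ell}I^K\ot\omega^{PE}\|_1\le\delta$.

\begin{cor}\label{cor:crypto}
Let $\cP$ be a protocol that is $\delta$-secret against all collective attacks from $\cM$, and let $0\le t\le\ell$. Let $\cP'$ apply a public uniformly random permutation to the outcomes, run $\cP$, and shorten the key by $t$ bits with a public two-universal hash function. Then for every $\eps>0$, the protocol $\cP'$ is $\delta'$-secret against all coherent attacks from $\cM$, where
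\[
\delta'=6\,C(N,\eps)\,e^{\eps n}\big(\sqrt\delta+2^{-t/2}\big).
\]
\end{cor}

If $\delta=e^{-\Omega(n)}$ and $t=\lceil\alpha n\rceil$ for any fixed $\alpha>0$, then $\delta'=e^{-\Omega(n)}$. Exponential secrecy is what the usual i.i.d.\ analysis provides at rates below the entropy bound, since the asymptotic equipartition property does not involve the adversary's dimension \cite{TCR}.

Memoryless untrusted devices were analyzed in \cite{HR,MPA} through the single-round guessing probability. Entropy accumulation \cite{DFR} gives far better finite-size bounds than ours and allows memory, and it has been extended to infinite dimension \cite{KGBK}. It requires the protocol to decompose into rounds, and it asks for an entropy bound against arbitrary attacks within each round. This is an obstacle when the post-processing acts jointly on several rounds, as in advantage distillation, whose device-independent analysis in \cite{TLR} is for collective attacks. Corollary~\ref{cor:crypto} has no such requirement. Some assumption on the devices is necessary: with memory, coherent attacks can be strictly stronger than collective ones \cite{SW}.

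\subsection{Symmetric Attacks Cannot Be Post-Selected}\label{sec:nogo}

\begin{prop}\label{prop:nogo}
There are constants $N$ and $c>0$ such that for every $n$ divisible by $4$ there are an $N$-outcome measurement $\Lambda$ in dimension $16n^2$ and an exchangeable state $\rho^{A^nE}$ with the following property. Let $\tau^{A^nE'}$ be any state whose marginal on $A^n$ is a mixture of product states. If a completely positive trace-non-increasing map $\mathcal R$ from $E'$ to $E$ satisfies
\[
(\Lambda^{\ot n}\ot\mathcal R)(\tau)\ \ge\ p\,\Lambda^{\ot n}(\rho),
\]
then $p\le 2e^{-cn}$.
\end{prop}

In this attack the systems are maximally entangled in pairs, and only the adversary knows the pairing. She can prove this knowledge by announcing the pairing, which a collective adversary cannot imitate. Theorem~\ref{thm:main} shows that the knowledge nevertheless gives her only a subexponential factor when she has to distinguish two ways of processing the outcomes.

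\section{Proof of Theorem~\ref{thm:main}}

All spaces are finite-dimensional until the last paragraph of this section. We use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. We also use the standard inequality
\begin{equation}\label{eq:pinch}
F\le N\,I_N\ot\tr_{\bbC^N}F\qquad\text{for $F\ge0$ on $\bbC^N\ot B$.}
\end{equation}

\subsection{Tame operators}

An \emph{operator system} $\cW\subseteq\cL(H)$ is a subspace that contains $I$ and is closed under adjoints. We write $\cW^r$ for the span of the products of $r$ of its elements, so $\dim\cW^r\le(\dim\cW)^r$.

\begin{definition}
A positive definite operator $R$ on $H\ot B$ is \emph{$(\kappa,\cW,\eta)$-tame at $H$} if there are an operator $R'$ on $B$ and a Hermitian $\tilde R\in\cW\ot\cL(B)$ such that
\[
I\ot R'\le R\le\kappa\, I\ot R',\qquad e^{-\eta}R\le\tilde R\le e^{\eta}R .
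\]
An operator on $H^{\ot n}$ or on $O\ot H^{\ot n}$ is \emph{$(\kappa,\cW,\eta)$-tame} if this holds at each copy of $H$.
\end{definition}

Tameness is preserved, with the same parameters, by positive linear combinations, by limits and by completely positive maps on $B$, as long as the result is positive definite. A unital completely positive map on $H$ preserves it with $\cW$ replaced by its image.

\begin{lem}\label{lem:inverse}
For $\kappa\ge1$ and $0<\eta\le1$ there is $r=r(\kappa,\eta)$ such that, whenever $R$ is $(\kappa,\cW,\eta)$-tame at $H$:
\begin{enumerate}
\item $R^{-1}$ is $(\kappa,\cW^r,2\eta)$-tame at $H$.
\item $\ln R=I\ot\ln R'+h$, where $0\le h\le\ln\kappa$ and $\|h-\tilde h\|\le2\eta$ for some Hermitian $\tilde h\in\cW^r\ot\cL(B)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $S=e\kappa\,I\ot R'$ and $\theta=1-1/(e^2\kappa)$, so that $(1-\theta)S\le\tilde R\le S$. Choose $r$ with $\theta^r\ln(e^2\kappa)\le\eta$. For $t\ge0$ the operator $Z_t=(S+t)^{-1/2}(S-\tilde R)(S+t)^{-1/2}$ lies in $\cW\ot\cL(B)$ and satisfies $0\le Z_t\le\theta$. Moreover
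\begin{equation}\label{eq:neumann}
(\tilde R+t)^{-1}=(S+t)^{-1/2}\sum_{j\ge0}Z_t^j\,(S+t)^{-1/2}.
\end{equation}

\emph{Part 1:} At $t=0$ the terms with $j<r$ sum to an element of $\cW^r\ot\cL(B)$ between $(1-\theta^r)\tilde R^{-1}$ and $\tilde R^{-1}$. We have $1-\theta^r\ge1-\eta/2\ge e^{-\eta}$, and inversion reverses operator inequalities. This gives the claim.

\emph{Part 2:} Operator monotonicity of the logarithm gives the bounds on $h$, and also $\|\ln R-\ln\tilde R\|\le\eta$. Insert \eqref{eq:neumann} into
\[
\ln S-\ln\tilde R=\int_0^\infty\big[(\tilde R+t)^{-1}-(S+t)^{-1}\big]\,dt .
\]
The terms $1\le j\le r$ give an element of $\cW^r\ot\cL(B)$. Since $\sum_{j>r}Z_t^j\le\theta^r\sum_{j\ge1}Z_t^j$, the remainder lies between $0$ and $\theta^r(\ln S-\ln\tilde R)\le\theta^r\ln(e^2\kappa)\le\eta$.
\end{proof}

For Hermitian $\xi$ let $\|\xi\|_\cW=\max\{|\tr\xi w|:w\in\cW,\ w=w^\dag,\ \|w\|\le1\}$.

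\begin{lem}\label{lem:replace}
Let $R$ be a $(\kappa,\cW,\eta)$-tame operator on $H^{\ot n}$, and let $\xi,\xi'$ be states on $H$ with $\|\xi-\xi'\|_\cW\le\eta/\kappa$. Then $\tr\xi^{\ot n}R\le e^{3\eta n}\tr\xi'^{\ot n}R$.
\end{lem}

\begin{proof}
Replace $\xi$ by $\xi'$ one system at a time. Taking the expectation over the other systems leaves an operator $w$ on $H$ with $a\le w\le\kappa a$ for a scalar $a$, and an element $\tilde w\in\cW$ with $e^{-\eta}w\le\tilde w\le e^\eta w$. Hence
\[
\tr\xi w\le e^\eta\tr\xi\tilde w\le e^\eta\big(\tr\xi'\tilde w+\eta e^\eta a\big)\le e^{2\eta}(1+\eta)\tr\xi'w\le e^{3\eta}\tr\xi' w.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:meanfield}
Let $R$ be a $(\kappa,\cW,\eta)$-tame operator on $H^{\ot n}$ that commutes with all permutations, where $0<\eta\le1$. Then
\[
\|R\|\le C'e^{5\eta n}\max_\gamma\tr\gamma^{\ot n}R,
\]
where $\gamma$ ranges over states on $H$, and $C'$ depends only on $\kappa$, $\eta$ and $\dim\cW$.
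\end{lem}

\begin{proof}
Let $G=\ln R$. By Lemma~\ref{lem:inverse}, replacing one system of a state by a fixed state changes the expectation of $G$ by at most $\ln\kappa$. Therefore
\begin{equation}\label{eq:lip}
|\tr(\omega-\omega')G|\le2k\ln\kappa\quad\text{if the states $\omega,\omega'$ agree after tracing out $k$ systems.}
\end{equation}
Let $a_1,\dots,a_D$ be an Auerbach basis of the Hermitian part of $\cW^r$. At each system, the operator $\tilde h$ of Lemma~\ref{lem:inverse} equals $\sum_pa_p\ot b_p$ with Hermitian $b_p$. Taking the expectation in an arbitrary state of the other systems shows that $\|b_p\|\le\|\tilde h\|\le\ln\kappa+2$. Put
\[
m=\big\lceil(2D(\ln\kappa+2)/\eta)^2\big\rceil,\qquad k=(D+1)m .
\]
We will find a random state $\gamma$ such that
\begin{equation}\label{eq:mf}
\ln\|R\|\le\E\tr\gamma^{\ot n}G+5\eta n+2k\ln\kappa .
\end{equation}
This suffices, because $\tr\gamma^{\ot n}G\le\ln\tr\gamma^{\ot n}R$. For $n\le k$, Eq.~\eqref{eq:mf} follows from \eqref{eq:lip}, so assume $n>k$.

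Let $\rho$ be the maximally mixed state on the top eigenspace of $R$. It is permutation invariant. Divide the last $k$ systems into $D+1$ groups of size $m$. For $p\le D$, measure $\{(I\pm a_p)/2\}$ on each system of group $p$, and let $\hat a_p$ be the mean of the resulting signs. Given all outcomes $w$, the state $\rho_w$ of the unmeasured systems is permutation invariant. Let $\gamma_w$ be its one-system marginal, and let $\bar a_p$ be the average of $a_p$ over group $D+1$.

In the expansion of $(\bar a_p-\hat a_p)^2$, all terms involving two different systems have the same expectation $g=\tr\rho^{H_1H_2}(a_p\ot a_p)$, up to their coefficients. So
\begin{equation}\label{eq:var}
\E_w\operatorname{Var}_{\rho_w}(\bar a_p)\le\E_w\tr\rho_w(\bar a_p-\hat a_p)^2\le\frac{2-2g}{m}\le\frac4m .
\end{equation}

For $0\le t\le n-k$ define $\omega_{w,t}=\rho_w^{H_1\cdots H_t}\ot\gamma_w^{\ot(n-t)}$. By \eqref{eq:lip},
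\[
\ln\|R\|=\tr\rho G\le\E_w\tr\omega_{w,n-k}G+2k\ln\kappa .
\]
The states $\omega_{w,t}$ and $\omega_{w,t-1}$ agree outside system $t$. Decomposing $G$ at that system gives
\[
\tr(\omega_{w,t}-\omega_{w,t-1})G\le4\eta+\sum_p\tr\rho_w\big[(a_p^{(t)}-\tr\gamma_wa_p)\,b'_p\big].
\]
Here $b_p'$ is $b_p$ averaged in the state $\gamma_w$ on each system after $t$, so it acts on the first $t-1$ systems. By the symmetry of $\rho_w$ we may replace $a_p^{(t)}$ by $\bar a_p$. By Cauchy--Schwarz and \eqref{eq:var}, the average of the sum over $w$ is then at most $2D(\ln\kappa+2)/\sqrt m\le\eta$. Summing over $t$ proves \eqref{eq:mf}.
\end{proof}

\subsection{Certificates}

We may assume that $\cN$ has rank exactly $N$ and that $\eps\le1$. Put $\eta=\eps/24$. From now on a quantity is called \emph{bounded} if it is bounded by a function of $N$ and $\eps$ alone.

Let $u_1,\dots,u_N$ be an Auerbach basis, for the operator norm, of the range of the adjoint $\cN^*$. Extending its coordinate functionals by Hahn--Banach gives $z_1,\dots,z_N\in\cL(A)$ with
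\[
\|u_x\|=\|z_x\|_1=1,\qquad\tr(z_xu_{x'})=\delta_{xx'} .
\]
Then $\cN(\xi)=\sum_x\tr(u_x\xi)\cN(z_x)$. Writing $u_\bx=u_{x_1}\ot\cdots\ot u_{x_n}$, there are thus $Y_\bx\in\cL(O)$ with
\[
\Theta(\xi)=\sum_{\bx\in[N]^n}\tr(u_\bx\xi)\,Y_\bx^{\sf T}.
\]
Our constants and test states will not depend on the $Y_\bx$. By continuity we may therefore assume that these matrices are invertible. Let $Y=\sum_\bx Y_\bx\ot u_\bx$.

Identify an operator $v:E\to A^n$ with the vector $\ket v=\sum_{a,e}v_{ae}\ket a\ket e$, whose marginal on $A^n$ is $vv^\dag$. Then
\begin{equation}\label{eq:vec}
\tr_{A^n}\big(u\ket{v_1}\!\bra{v_0}\big)=(v_0^\dag uv_1)^{\sf T},\qquad\text{and so}\qquad
\|\Theta(\ket{v_1}\!\bra{v_0})\|_1=\|v_0^\dag Yv_1\|_1 .
\end{equation}

\begin{definition}
A pair $(R_0,R_1)$ of positive definite operators on $A^n$ is a \emph{certificate} if
\[
2\|v_0^\dag Yv_1\|_1\le\tr v_0^\dag R_0v_0+\tr v_1^\dag R_1v_1\qquad\text{for all }v_0,v_1 .
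\]
\end{definition}

Certificates form a convex set. They can also be combined using the parallel sum \cite{AD}
\[
\operatorname{par}_tR^t=\Big(\sum_t(R^t)^{-1}\Big)^{-1},
\]
which is at most each of its arguments.

\begin{lem}\label{lem:par}
If finitely many pairs $(R_0^t,R_1^t)$ are certificates, then so are $(\operatorname{par}_tR_0^t,\sum_tR_1^t)$ and $(\sum_tR_0^t,\operatorname{par}_tR_1^t)$.
\end{lem}

\begin{proof}
Let $R=\operatorname{par}_tR_0^t$ and $v^t=(R_0^t)^{-1}Rv_0$. Then $\sum_tv^t=v_0$ and $\sum_t\tr (v^t)^\dag R_0^tv^t=\tr v_0^\dag Rv_0$. Apply the $t$-th certificate to $(v^t,v_1)$ and use the triangle inequality. The second claim is symmetric.
\end{proof}

\subsection{Tame certificates for product inputs}

Fix the parameters
\[
\eta_1=\frac{\eta^2}{9N^3},\qquad\nu=\frac{\eta_1}{16N^2},\qquad L=\frac{512N^6}{\eta_1^2},\qquad\kappa_0=\frac{(N+1)e^L}{2\nu}.
\]
Let $E_0=\bbC^N\ot A$, and define $U:A\to E_0$ and a completely positive map $\cU$ by
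\[
U=\sum_x\ket x\ot u_x,\qquad\cU(\xi)=U\xi U^\dag+\nu\,I_N\ot\xi .
\]
Operators and maps on $A$ act on $E_0$ through its second factor. The index $b$ always ranges over $\{0,1\}$.

A \emph{model} consists of the following data: orthogonal projectors $\Pi_m$ that sum to $I_A$, a positive definite $c$ in their span, operators $\sigma_0\in\cL(A)$ and $\sigma_1\in\cL(E_0)$ that commute with every $\Pi_m$, and an operator $\zeta\in\cL(A\ot E_0)$. We require that
\begin{gather}
2\nu c\le\sigma_b\le2\nu\kappa_0c,\label{eq:M1}\\
\|\zeta\|_1\le1+\eta,\qquad\tr_A(u_x\zeta)=y_x^{\sf T},\quad\text{where }y_x=(\ket1\!\bra x\ot\sqrt{\sigma_0})\sqrt{\sigma_1}.\label{eq:M2}
\end{gather}
Let $\cE(\xi)=\sum_m\Pi_m\xi\Pi_m$. The model \emph{covers} a pair $\gamma=(\gamma_0,\gamma_1)$ of states on $A$ if
\begin{equation}\label{eq:cover}
\cE(\gamma_0)\le\sigma_0,\qquad\cE(\cU(\gamma_1))\le\sigma_1 .
\end{equation}

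\begin{lem}\label{lem:models}
There is a finite set $J$ of models such that every pair of states is covered by one of them.
\end{lem}

The size of $J$ may depend on $\dim A$. This will not matter.

\begin{proof}
By compactness it suffices to construct, for a given $\gamma$, a model in which both inequalities in \eqref{eq:cover} are strict. Put $\omega_0=\gamma_0$ and $\omega_1=U\gamma_1U^\dag$, and let
\[
\Gamma_0=\gamma_0+\gamma_1+\sum_xu_x\gamma_1u_x^\dag+\frac{I}{\dim A},\qquad\Gamma_1=I_N\ot\Gamma_0 .
\]
Then $\tr\Gamma_b\le4N^2$, and $\omega_b\le N\Gamma_b$ by \eqref{eq:pinch}. For an offset $\alpha\in[0,L)$, let $\Pi_m$ be the spectral projector of $\ln\Gamma_0$ on $[\alpha+mL,\alpha+(m+1)L)$. Define
\[
c=\sum_me^{\alpha+mL}\Pi_m,\qquad\sigma_b=\cE(\omega_b)+2\nu\Gamma_b .
\]
Since $c\le\Gamma_b\le e^Lc$ and $\cE(\Gamma_b)=\Gamma_b$, Eq.~\eqref{eq:M1} holds. Since $\Gamma_0>0$ and $\gamma_1\le\Gamma_0$, Eq.~\eqref{eq:cover} holds strictly.

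Next we choose $\alpha$. Drop the index $b$, and write $\omega=\Gamma^{1/2}F\Gamma^{1/2}$ with $0\le F\le N$. In an eigenbasis of $\Gamma$ with eigenvalues $g_p$, H\"older's inequality gives
\[
\|\omega-\cE(\omega)\|_1^2\le\tr\Gamma\cdot\big\|\Gamma^{1/4}(F-\cE(F))\Gamma^{1/4}\big\|_2^2=\tr\Gamma\sum_{p\not\sim q}\sqrt{g_pg_q}\,|F_{pq}|^2 ,
\]
where $p\not\sim q$ means that $g_p$ and $g_q$ lie in different windows. For uniformly random $\alpha$ this has probability at most $|\ln(g_p/g_q)|/L$. Also $\sqrt{g_pg_q}\,|\ln(g_p/g_q)|\le|g_p-g_q|\le g_p+g_q$. Therefore
\[
\E_\alpha\|\omega-\cE(\omega)\|_1\le\sqrt{\tfrac2L\tr\Gamma\cdot\tr\Gamma F^2}\le4N^3\sqrt{2/L}=\eta_1/4 .
\]
So for some $\alpha$ we have $\|\omega_b-\cE(\omega_b)\|_1\le\eta_1/2$ for both $b$, and hence $\|\sigma_b-\omega_b\|_1\le\eta_1$.

It remains to find $\zeta$. The Powers--St\o rmer inequality gives $\|\sqrt{\sigma_b}-\sqrt{\omega_b}\|_2\le\sqrt{\eta_1}$. Let $y_x^0$ be defined like $y_x$, with $\omega_b$ in place of $\sigma_b$. Since $\tr\omega_0=1$ and $\tr\sigma_1\le N+1$,
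\[
\sum_x\|y_x-y_x^0\|_1\le N\sqrt{\eta_1}\,(\sqrt{N+1}+1)\le\eta .
\]
By polar decomposition, $\sqrt{\omega_1}=U\sqrt{\gamma_1}W$ for a contraction $W:E_0\to A$. Thus $y_x^0=v_0^\dag u_xv_1$, where $v_0=\bra1\ot\sqrt{\gamma_0}$ and $v_1=\sqrt{\gamma_1}W$ have $\|v_b\|_2\le1$. By \eqref{eq:vec}, the operator
\[
\zeta=\ket{v_1}\!\bra{v_0}+\sum_xz_x\ot(y_x-y_x^0)^{\sf T}
\]
satisfies \eqref{eq:M2}.
\end{proof}

We now attach to each system a classical flag that names a model. Let $H=A\ot\bbC^J$, and mark the data of model $j$ with an index $j$.

\begin{lem}\label{lem:construct}
There are a bounded $\kappa$ and an operator system $\cW\subseteq\cL(H)$ of bounded dimension, both independent of $n$ and $\Delta$, and $(\kappa,\cW,\eta)$-tame operators
\[
R_b=\sum_{\bj\in J^n}R_b[\bj]\ot\proj{\bj}
\]
on $H^{\ot n}$, such that for every $\bj$:
\begin{enumerate}
\item $(R_0[\bj],R_1[\bj])$ is a certificate.
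\item If model $j_i$ covers the pair $\gamma^i$ for each $i$, then
\[
\tr\big(R_b[\bj]\,\gamma_b^1\ot\cdots\ot\gamma_b^n\big)\le\|\Theta(\zeta_{j_1}\ot\cdots\ot\zeta_{j_n})\|_1 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $k_b=\sum_jc_j^{-1}\sigma_{b,j}\ot\proj j$. By \eqref{eq:M1}, $2\nu\le k_b\le2\nu\kappa_0$. Define a completely positive map $\cY$ from $(\bbC^N)^{\ot n}$ to $O$ by $\cY(\ket{\bx}\!\bra{\bx'})=Y_\bx Y_{\bx'}^\dag$. Then
\begin{equation}\label{eq:YrhoY}
Y(I_O\ot\rho)Y^\dag=\cY\big(U^{\ot n}\rho\,U^{\dag\ot n}\big).
\end{equation}
On $O\ot H^{\ot n}$ consider the positive definite operators
\[
\Omega_0=I_O\ot k_0^{\ot n},\qquad\Omega_1=\cY(k_1^{\ot n}),\qquad Z=\Omega_0^{1/2}\Omega_1\Omega_0^{1/2},
\]
and the geometric mean
\begin{equation}\label{eq:M}
M=\Omega_0^{-1/2}\sqrt Z\,\Omega_0^{-1/2}=\frac1\pi\int_0^\infty(\Omega_0+t\,\Omega_1^{-1})^{-1}\frac{dt}{\sqrt t}.
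\end{equation}
Define
\[
R_0=\tr_OM,\qquad R_1=(\cU^*)^{\ot n}\big(\cY^*(M^{-1})\big).
\]
All these operators are diagonal in the flags. Both $R_b$ are positive definite; for $R_1$ this follows from $\nu>0$ and $\cY(I)>0$.

\emph{Tameness:} Let $\cV\subseteq\cL(H)$ be the span of $I$, the $u_x$ and $u_x^\dag$, the operator $k_0$, and the $N^2$ blocks $\bra xk_1\ket{x'}$. Both $\Omega_b$ are $(\kappa_0,\cV,0)$-tame, and hence $(\kappa_0,\cV,\eta/8)$-tame. Apply Lemma~\ref{lem:inverse} to $\Omega_1$, then to the integrand in \eqref{eq:M}, and then to $M$. This shows that $M$ and $M^{-1}$ are $(\kappa_0,\cV^r,\eta)$-tame for a bounded $r$. So is $R_0$.

For $R_1$, fix one copy of $H$. The map that takes $M^{-1}$ to $R_1$ is completely positive, and it sends operators with coefficients in $\cV^r$ on that copy to operators with coefficients in $\cV^{r+2}$. It sends $I_H\ot M'$, for $M'\ge0$, to
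\[
U^\dag(F\ot I_H)U+\nu\,I_H\ot\tr_{\bbC^N}F
\]
for some $F\ge0$ on $\bbC^N\ot H^{\ot(n-1)}$. By \eqref{eq:pinch} and $U^\dag U\le N$, this lies between $\nu$ and $N^2+\nu$ times $I_H\ot\tr_{\bbC^N}F$. We may therefore take $\cW=\cV^{r+2}$ and $\kappa=\kappa_0(1+N^2/\nu)$.

For the two remaining claims we restrict all operators to the block $\bj$.

\emph{Part 1:} By Cauchy--Schwarz,
\[
2\|v_0^\dag Yv_1\|_1\le\|M^{1/2}v_0\|_2^2+\|M^{-1/2}Yv_1\|_2^2 .
\]
The first term is $\tr v_0^\dag R_0v_0$. The second is at most $\tr v_1^\dag R_1v_1$, by \eqref{eq:YrhoY} and because $\cU^{\ot n}$ exceeds conjugation by $U^{\ot n}$ by a completely positive map.

\emph{Part 2:} The operators $\Omega_0$, $\Omega_1$ and $M$ commute with the projectors of model $j_i$ on system $i$. They therefore commute with $c=\bigotimes_ic_{j_i}$, and we may apply $\cE_{j_i}$ to system $i$ inside any trace against $M^{\pm1}$. By \eqref{eq:cover},
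\begin{align*}
\tr\Big(R_0\bigotimes_i\gamma_0^i\Big)&\le\tr\Big(M\bigotimes_i\sigma_{0,j_i}\Big)=\tr(c\,\Omega_0M)=\tr(c\sqrt Z),\\
\tr\Big(R_1\bigotimes_i\gamma_1^i\Big)&\le\tr\Big(M^{-1}\cY\Big(\bigotimes_i\sigma_{1,j_i}\Big)\Big)=\tr(c\,\Omega_1M^{-1})=\tr(c\sqrt Z).
\end{align*}
Let $Q=\sum_\bx Y_\bx\ot\bigotimes_iy_{x_i,j_i}$. The definition of $y_x$ gives $QQ^\dag=\proj1^{\ot n}\ot c^2Z$, so $\tr(c\sqrt Z)=\|Q\|_1$. Finally $Q^{\sf T}=\Theta(\bigotimes_i\zeta_{j_i})$ by \eqref{eq:M2}.
\end{proof}

\subsection{Boundedly many certificates suffice}

We regard a probability distribution $\lambda$ on $J$ as a diagonal state on $\bbC^J$. Let $\cC$ be the set of pairs $\xi=(\xi_0,\xi_1)$ of states on $H$ of the form
\[
\xi_b=\sum_j\mu_j\,\gamma_b^j\ot\proj j ,
\]
where $\mu$ is a distribution and model $j$ covers $\gamma^j$. Since the conditions \eqref{eq:cover} are closed and convex, $\cC$ is compact and convex. For $\xi\in\cC$ put $\zeta_\xi=\sum_j\mu_j\,\zeta_j\ot\proj j$, with the flag regarded as part of the reference system. Averaging part 2 of Lemma~\ref{lem:construct} over $\bj\sim\mu^{\ot n}$ gives
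\begin{equation}\label{eq:good}
\tr\xi_b^{\ot n}R_b\le\|\Theta(\zeta_\xi^{\ot n})\|_1,\qquad\|\zeta_\xi\|_1\le1+\eta .
\end{equation}

\begin{lem}\label{lem:list}
There are distributions $\lambda^1,\dots,\lambda^{T_0}$ on $J$ and pairs $\xi^1,\dots,\xi^{T_0}\in\cC$, with $T_0$ bounded, such that for every pair $\gamma$ of states on $A$ some $t$ satisfies
\[
\|\gamma_b\ot\lambda^t-\xi_b^t\|_\cW\le\eta/\kappa\qquad\text{for both }b .
\]
They do not depend on $n$ or $\Delta$.
\end{lem}

\begin{proof}
Let $V$ be the real space of pairs of Hermitian functionals on $\cW$, with the norm $\max_b\|\cdot\|_\cW$. Its dimension is bounded. Regard $\cC$ as a subset of the unit ball of $V$, and let $v(\gamma,\lambda)=(\gamma_0\ot\lambda,\gamma_1\ot\lambda)\in V$. This map is affine in each argument. By Lemma~\ref{lem:models}, for every $\gamma$ there is a $\lambda$ with $v(\gamma,\lambda)\in\cC$.

Put $\delta=\eta/(4\kappa)$, and take a $\delta$-net $\mathcal F$ of bounded size in the unit ball of $V^*$. For each $f\in\mathcal F$ we have $\max_\gamma\min_\lambda f(v(\gamma,\lambda))\le\max_\cC f$. By the minimax theorem there is a single $\lambda_f$ such that
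\begin{equation}\label{eq:minimax}
f(v(\gamma,\lambda_f))\le\max_\cC f\qquad\text{for all }\gamma .
\end{equation}
For every $\gamma$, the convex hull of the points $v(\gamma,\lambda_f)$ is within distance $2\delta$ of $\cC$. Otherwise some $f'$ of norm one would satisfy $f'(v(\gamma,\lambda_f))>\max_\cC f'+2\delta$ for all $f\in\mathcal F$. Choosing $f$ within $\delta$ of $f'$ would contradict \eqref{eq:minimax}.

Now take a $\delta$-net, in $\ell_1$ norm, of the probability vectors on $\mathcal F$, and form the corresponding mixtures of the $\lambda_f$. Take also a $\delta$-net of $\cC$ in the norm of $V$. Both nets have bounded size. The list of all pairs consisting of one such mixture and one such point of $\cC$ has the required property, with error $4\delta$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\le T_0$ let $R_b^t=\E_{\bj\sim(\lambda^t)^{\ot n}}R_b[\bj]$, and put
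\[
\Xi=\max_t\|\Theta(\zeta_{\xi^t}^{\ot n})\|_1,\qquad \Xi'=e^{3\eta n}\,\Xi .
\]
Each pair $(R_0^t,R_1^t)$ is a certificate, by convexity. Averaging over a flag is a unital completely positive map. So all the $R_b^t$ are $(\kappa,\cW_1,\eta)$-tame, where $\cW_1\subseteq\cL(A)$ is the span of the $T_0$ images of $\cW$ and has bounded dimension. Lemma~\ref{lem:list}, Lemma~\ref{lem:replace} and \eqref{eq:good} show that
\begin{equation}\label{eq:each}
\text{for every $(\gamma_0,\gamma_1)$ there is a $t$ with }\tr\gamma_0^{\ot n}R_0^t\le\Xi'\text{ and }\tr\gamma_1^{\ot n}R_1^t\le\Xi' .
\end{equation}

We merge these certificates into one. For a state $\gamma$ let $S(\gamma)=\{t:\tr\gamma^{\ot n}R_0^t\le\Xi'\}$, which is nonempty by \eqref{eq:each}. Let $\mathcal S$ be the family of sets that arise in this way, so $|\mathcal S|\le2^{T_0}$. Define
\[
\hat R_0=\operatorname{par}_{S\in\mathcal S}\Big(\sum_{t\in S}R_0^t\Big),\qquad
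\hat R_1=\sum_{S\in\mathcal S}\big(\operatorname{par}_{t\in S}R_1^t\big).
\]
Two applications of Lemma~\ref{lem:par} show that $(\hat R_0,\hat R_1)$ is a certificate. Each $\hat R_b$ involves two nested inversions. By Lemma~\ref{lem:inverse} it is $(\kappa,\cW_2,4\eta)$-tame, with $\dim\cW_2$ bounded.

Both operators are small on every i.i.d.\ state. Taking $S=S(\gamma)$ gives $\tr\gamma^{\ot n}\hat R_0\le T_0\Xi'$. For $\hat R_1$, write a given $S\in\mathcal S$ as $S(\gamma_0)$. Applying \eqref{eq:each} to $(\gamma_0,\gamma)$ gives a $t\in S$ with $\tr\gamma^{\ot n}R_1^t\le\Xi'$. Hence $\tr\gamma^{\ot n}\hat R_1\le2^{T_0}\Xi'$.

Let $\bar R_b$ be the average of $\hat R_b$ over all permutations. It is tame with the same parameters, and it has the same expectation as $\hat R_b$ in every permutation-invariant state. An exchangeable $\rho$ is a partial trace of a purification of $\rho^{A^n}$. So \eqref{eq:vec}, the certificate property and Lemma~\ref{lem:meanfield} give
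\begin{equation}\label{eq:final}
\|\Theta(\rho)\|_1\le\tfrac12\tr\rho^{A^n}(\hat R_0+\hat R_1)\le\max_b\|\bar R_b\|\le C'\,2^{T_0}e^{23\eta n}\,\Xi ,
\end{equation}
with $C'$ bounded.

By the singular value decomposition, $\zeta_{\xi^t}$ is $\|\zeta_{\xi^t}\|_1$ times a partial trace of $\ket{\phi_t}\!\bra{\phi'_t}$, for unit vectors on $A$ and a larger reference system. Thus
\[
\Xi\le e^{\eta n}\max_t\big\|\Theta\big((\ket{\phi_t}\!\bra{\phi_t'})^{\ot n}\big)\big\|_1 .
\]
Since $24\eta=\eps$, this proves part 2 for finite-dimensional $A$.

For part 1, let $\beta_1,\dots,\beta_T$ be the marginals on $A$ of the $T=2T_0$ vectors $\phi_t,\phi'_t$. They do not depend on $n$ or $\Delta$. One purification of $\frac1T\sum_t\beta_t^{\ot n}$ is the uniform superposition of the $n$-th tensor powers of these vectors, each tagged with its own orthogonal label in the reference system. Each operator $\frac1T(\ket{\phi_t}\!\bra{\phi_t'})^{\ot n}$ is a block of this state with respect to the label. Its image under $\Theta$ therefore has trace norm at most $\|\Theta(\tau_n)\|_1$, and part 1 follows.

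Finally, let $A$ be separable, and let $\Pi$ run through finite-rank projectors increasing to the identity. The operators $\Pi^{\ot n}\rho\,\Pi^{\ot n}$ are subnormalized exchangeable states and converge to $\rho$ in trace norm. The restriction of $\cN$ to the range of $\Pi$ has rank at most $N$. Applying the finite-dimensional case and passing to the limit proves part 2.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:diamond} and~\ref{cor:crypto}}

\begin{proof}[Proof of Corollary~\ref{cor:diamond}]
For any state $\rho^{A^nE}$, the state $\bar\rho=\E_\pi\pi(\rho)\ot\proj\pi$ is exchangeable. Since $\cN^{\ot n}$ commutes with permutations, covariance gives
\[
\|\Theta(\rho)\|_1=\E_\pi\|\mathcal K_\pi\Theta(\pi(\rho))\|_1\le\E_\pi\|\Theta(\pi(\rho))\|_1=\|\Theta(\bar\rho)\|_1 .
\]
The diamond norm of a difference of channels is the supremum of the left-hand side over states. Now apply Theorem~\ref{thm:main} to $\bar\rho$.
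\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crypto}]
Given a coherent attack, embed each $A_i$ in $A=\bigoplus_iA_i$, so that every round uses the same measurement $\Lambda=\bigoplus_i\Lambda_i\in\cM$. Permuting the outcomes is then the same as permuting the systems. If we count the announced permutation as part of $E$, the input state is exchangeable.

Let $\Delta$ run $\cP$ and the hashing, keep the non-aborting branch, and subtract the same output with the key replaced by a uniform one. The secrecy parameter of $\cP'$ is $\frac12\|\Theta(\rho)\|_1$ for $\Theta=\Delta\circ\Lambda^{\ot n}$. By part 2 of Theorem~\ref{thm:main} it suffices to bound $\Theta$ on $(\ket\phi\!\bra{\phi'})^{\ot n}$. This operator is twice a block of the state
\[
\ket\chi=\tfrac1{\sqrt2}\big(\ket\phi^{\ot n}\ket0^Q+\ket{\phi'}^{\ot n}\ket1^Q\big),
\]
in which the adversary holds one extra qubit $Q$.

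Let $\omega^{KFQ}$ be the non-aborting output of $\cP$ on $\chi$, where $F$ contains the transcript and the adversary's other systems. Without $Q$ the input is a mixture of two collective attacks. So $\omega^{KF}$ is within trace distance $\delta$ of $2^{-\ell}I\ot\omega^F$. By Uhlmann's theorem the latter has an extension $\tilde\omega^{KFQ}$ within trace distance $\sqrt{2\delta}$ of $\omega^{KFQ}$. After dephasing $K$ we may take it to be classical on $K$.

By \eqref{eq:pinch}, $\tilde\omega\le2^{1-\ell}I^K\ot\omega^F\ot I^Q$, so $H_{\min}(K|FQ)_{\tilde\omega}\ge\ell-2$. By the leftover hash lemma \cite{TSSR}, two-universal hashing of a source of conditional min-entropy $h$ to $\ell'$ bits gives secrecy $\frac122^{(\ell'-h)/2}$. Here this is at most $2^{-t/2}$. Therefore $\frac12\|\Theta(\proj\chi)\|_1\le2\sqrt{2\delta}+2^{-t/2}$, and
\[
\tfrac12\|\Theta(\rho)\|_1\le2C(N,\eps)e^{\eps n}\big(2\sqrt{2\delta}+2^{-t/2}\big)\le\delta' .\qedhere
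\]
\end{proof}

\section{Proof of Proposition~\ref{prop:nogo}}

We use a test for a maximally entangled state with a constant number of outcomes, of the kind introduced in \cite{AHLNSV}. Kassabov \cite{Kas} showed that the symmetric groups have generating sets of uniformly bounded size with a uniform Kazhdan constant. That is, in every unitary representation, every unit vector orthogonal to the invariant vectors is moved a constant distance by some generator. Every permutation is a product of two involutions, so we may assume that there are $q$ generators, all involutions, with $q$ an absolute constant.

Let $d=16n^2$, and let $X_1,\dots,X_q$ be the images of the generators in the $d$-dimensional standard representation of $S_{d+1}$. They are real symmetric matrices with $X_a^2=I$. The representation is real and irreducible over $\bbC$. So the only invariant state of its tensor square is the maximally entangled state, whose projector we call $\Phi$.

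The measurement $\Lambda$ picks $a$ uniformly at random, measures $X_a$, and outputs $a$ together with the sign. A pair of outcomes \emph{passes} unless the two values of $a$ agree and the signs differ. The corresponding operator $W$ satisfies $W\Phi=\Phi$ and
\[
I-W=\frac1{2q^2}\sum_a(I-X_a\ot X_a)\ge g\,(I-\Phi)
\]
for an absolute constant $g\in(0,1)$.

For a set $S$ of disjoint pairs of systems, let $\Phi_S$ and $W_S$ be the products of $\Phi$ and of $W$ over these pairs. Let $\rho=\E_\pi\Phi_\pi\ot\proj\pi^E$, where $\pi$ is a uniformly random perfect matching. This state is exchangeable. Consider the test that reads $\pi$ from $E$ and accepts if all its pairs pass. It accepts $\Lambda^{\ot n}(\rho)$ with certainty. Hence
\[
p\le\sum_\pi\tr\tau_\pi W_\pi,\qquad\text{where }\tau_\pi=\bra\pi\mathcal R(\tau)\ket\pi\ge0\text{ and }\sum_\pi\tau_\pi\le\tau^{A^n}.
\]
We have $W\le\Phi+(1-g)(I-\Phi)$. Distinguishing whether at least half of the $n/2$ pairs are in the state $\Phi$ gives
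\[
W_\pi\le(1-g)^{n/4}I+\sum_{S\subseteq\pi,\ |S|=n/4}\Phi_S .
\]
Since $\tau^{A^n}$ is a mixture of product states, $\tr\tau_\pi\Phi_S\le\tr\tau^{A^n}\Phi_S\le d^{-n/4}$. There are at most $n^{n/2}$ matchings, each with at most $2^{n/2}$ subsets. Thus
\[
p\le(1-g)^{n/4}+(2n)^{n/2}d^{-n/4}=(1-g)^{n/4}+2^{-n/2}.\tag*{\qed}
\]

\section{Open Problems}

\begin{enumerate}
\item Can the overhead in \eqref{eq:main2} be made polynomial in $n$, with a degree that depends only on $N$? Proposition~\ref{prop:nogo} rules out the original method of proof, but not this conclusion. Even a reasonable bound on $C(N,\eps)$ would be valuable.

\item In infinite dimension we obtain a supremum over pairs of vectors. Is there also a single test state, depending only on the measurement and on $\eps$?

\item Corollary~\ref{cor:crypto} assumes that different rounds are measured on different tensor factors. Does it extend to measurements that merely commute?

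\item Brand\~ao and Harrow also asked about improving the exponential de Finetti theorem \cite{Ren07}. We have not addressed that question. Proposition~\ref{prop:nogo} suggests that a dimension-free version with side information should be formulated in terms of norms, as in Theorem~\ref{thm:main}, rather than as an approximation of states.
\end{enumerate}

\end{document}
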